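\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\allowdisplaybreaks

\begin{document}
\title{A short proof of safety and average performance for ellipsoidal tube NMPC with a corrected fallback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the main theorem of Buerger and Cannon on adaptive nonlinear Model Predictive Control (NMPC) with ellipsoidal tubes: if the first optimization is feasible, then the state and input constraints hold for all time and the average stage cost obeys an explicit bound. The proof shows that one feasible point certifies the entire future of the plant. It uses neither recursive feasibility nor a decrease property of the terminal cost. The hypotheses and the bound are the original ones, but one branch of the algorithm is corrected: when the line search fails, the controller keeps its last solution and carries its cost bound forward. Scalar examples show that the printed branch can violate the input constraint, and that the recursive feasibility statement used in the original proof can fail. That statement is recovered under additional conditions and with a larger allowance in the cost constraint.
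\end{abstract}

\section{Introduction}

Tube Model Predictive Control (MPC) enforces constraints on an uncertain system by optimizing a sequence of sets that contains every possible trajectory. For nonlinear models, successive linearization with ellipsoidal sets makes each optimization convex~\cite{Can11}. Buerger and Cannon~\cite{BC25} extended this method to additive disturbances and to parameters that are learned online. Their main result \cite[Thm.~2]{BC25} states that initial feasibility implies constraint satisfaction and a bound on the average stage cost.

The proof in~\cite{BC25} rests on a recursive feasibility theorem, which requires the tube to be extended by one stage at every time step. Four lemmas serve this purpose. They propagate the tube beyond the horizon, show invariance of a terminal set of tube parameters, bound the change in terminal cost, and compare the online and terminal tube recursions. The extended version~\cite{BC26} uses the same argument, and we know of no other proof.

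This paper replaces those four lemmas and the recursive feasibility theorem by one observation. The terminal conditions place the \emph{plant state} in a fixed invariant ellipsoid, so a feasible point already gives a safe control law and a cost bound for all future time. Such a guarantee passes to the next time step by deleting its first term, and nothing has to be appended.

We obtain the conclusion of \cite[Thm.~2]{BC25} with the same hypotheses and constant, after correcting the branch taken when the line search fails. Some correction is necessary, because the theorem is false for the branch as printed (Example~\ref{ex:unsafe}). Runs that never enter this branch are unchanged. We also resolve an inconsistency in how the input perturbation is constrained (Remark~\ref{rem:V}). The recursive feasibility statement \cite[Thm.~1]{BC25} fails in general (Examples~\ref{ex:none} and~\ref{ex:const}). Section~\ref{sec:rf}, which the main proof does not use, gives a version with extra conditions and a relaxed cost constraint.

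The ingredients of the argument have precedents. The closest is the safety proof of Koller et al.\ \cite[Thm.~2]{Kol18}, which avoids recursive feasibility by falling back on a stored plan; see also~\cite{WZ18}. Ending a plan with a local controller is the dual-mode idea~\cite{MM93}. Imposing a cost decrease as a constraint comes from suboptimal MPC~\cite{SMR99}, and a stored cost allowance is used in~\cite{SKA20}. Our cost certificate is a bound on available storage in the sense of Willems~\cite{Wil72}. Lemma~\ref{lem:tube} and inequality~\eqref{eq:diss} below are essentially Lemmas~1 and~2 of~\cite{BC25}, and are proved again here.

\textit{Notation:} We write $\|x\|_V=(x^\top Vx)^{1/2}$, use the same symbol for the induced matrix norm, and set $\mathcal{E}(\beta)=\{e:\|e\|_V\le\beta\}$. Radii $\beta$ are non-negative, $\co$ is the convex hull, and $0^0=1$. Superscripts in parentheses range over finite sets.

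\section{Problem statement}

The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t,\theta)+w_t,
\end{equation}
where $f(x,u,\theta)=f_0(x,u)+\sum_i\theta_if_i(x,u)$. The known functions $f_i$ are differentiable, Lipschitz and zero at the origin. The disturbance lies in $\mathcal{W}=\co\{w^{(r)}\}$. The parameter $\theta$ is constant and unknown, and an estimator supplies polytopes with $\theta\in\Theta_t\subseteq\Theta_{t-1}$. The constraint is $(x_t,u_t)\in\mathcal{X}\times\mathcal{U}$, for polytopes $\mathcal{X},\mathcal{U}$ containing the origin. The stage cost is
\[
\ell(x,u)=\|x\|_Q^2+\|u\|_R^2,\qquad Q\succeq0,\ R\succ0,
\]
and we write $\ell_t=\ell(x_t,u_t)$.

A gain $K$, a matrix $V\succ0$ and a scalar $\sigma\ge0$ are designed offline as in Section~\ref{sec:term}. Let $f_K(x,v,\theta)=f(x,Kx+v,\theta)$ and $\hat Q=Q+K^\top RK$. The design described in the next three sections is that of~\cite{BC25}, except where stated.

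\section{Linearization errors and tube membership}

Given $x^0_0$, $\theta^0\in\Theta_0$ and $\mathbf{v}^0=(v^0_0,\dots,v^0_{N-1})$, the nominal trajectory is $x^0_{k+1}=f_K(x^0_k,v^0_k,\theta^0)$. Let $\Phi_k,B_k$ be the Jacobians of $f_K$ in $x$ and $v$ along it. Fix polytopes $\mathcal{S},\mathcal{V}$ containing the origin. The error bounds are data $C^{(j)}_k,D^{(j)}_k,\delta^{(q)}_k$ chosen so that
\begin{multline}\label{eq:err}
f_K(x^0_k+s,v^0_k+v,\theta)-x^0_{k+1}-\Phi_ks-B_kv\\
\in\co\{C^{(j)}_ks+D^{(j)}_kv+\delta^{(q)}_k\}_{j,q}
\end{multline}
for all $(s,v,\theta)\in\mathcal{S}\times\mathcal{V}\times\Theta_t$. Define
\begin{align*}
\Psi^{(r)}&=(V^{-1}-w^{(r)}w^{(r)\top}/\sigma^2)^{-1},\\
\lambda_k&=\max_{j,r}\max_{\|e\|_V\le1}\|(\Phi_k+C^{(j)}_k)e\|^2_{\Psi^{(r)}}.
\end{align*}
As in~\cite{BC25}, the inverse is taken to exist. It is then positive definite by~\eqref{eq:lmi} below. If $\sigma=0$, then $\mathcal{W}=\{0\}$ and terms containing $w^{(r)}/\sigma$ are read as zero.

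The tube has cross sections $X_k=x^0_k+z_k+\mathcal{E}(\beta_k)$, subject to the following conditions for all $j,q$:
\begin{subequations}\label{eq:tube}
\begin{align}
&z_{k+1}=\Phi_kz_k+B_kv_k,\\
&\beta_{k+1}\ge(\lambda_k\beta_k^2+\sigma^2)^{\frac12}\nonumber\\
&\qquad\qquad+\|C^{(j)}_kz_k+D^{(j)}_kv_k+\delta^{(q)}_k\|_V,\label{eq:beta}\\
&z_k+\mathcal{E}(\beta_k)\subseteq\mathcal{S},\qquad v_k\in\mathcal{V}.\label{eq:range}
\end{align}
\end{subequations}

\begin{lemma}\label{lem:tube}
If~\eqref{eq:tube} holds, then $f_K(x,v^0_k+v_k,\theta)+w\in X_{k+1}$ for all $x\in X_k$, $\theta\in\Theta_t$ and $w\in\mathcal{W}$.
\end{lemma}

\begin{proof}
Let $w=w^{(r)}$ and $\Psi=\Psi^{(r)}$, and for any $y$ put $p=V(y+w)$. Since $V^{-1}=\Psi^{-1}+ww^\top/\sigma^2$, the Cauchy--Schwarz inequality gives
\[
\|y+w\|_V^2=p^\top y+\frac{p^\top w}{\sigma}\,\sigma
\le\|p\|_{V^{-1}}(\|y\|_\Psi^2+\sigma^2)^{\frac12}.
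\]
As $\|p\|_{V^{-1}}=\|y+w\|_V$, we get $\|y+w\|_V^2\le\|y\|_\Psi^2+\sigma^2$.

Now write $x=x^0_k+z_k+e$. By~\eqref{eq:err}, the successor state minus $x^0_{k+1}+z_{k+1}$ is a convex combination of the vectors
\[
\bigl[(\Phi_k+C^{(j)}_k)e+w^{(r)}\bigr]+\bigl[C^{(j)}_kz_k+D^{(j)}_kv_k+\delta^{(q)}_k\bigr].
\]
The first bracket has $V$-norm at most $(\lambda_k\beta_k^2+\sigma^2)^{1/2}$, so each vector lies in $\mathcal{E}(\beta_{k+1})$ by~\eqref{eq:beta}.
\end{proof}

\begin{remark}\label{rem:V}
Section~III of~\cite{BC25} requires $v_k\in\mathcal{V}$ and derives the error bounds on that range, whereas the optimization there prints $v^0_k+v_k\in\mathcal{V}$. We follow the former. The latter serves equally well if~\eqref{eq:err} is required for $v\in\mathcal{V}-v^0_k$.
\end{remark}

\section{The MPC subproblem and algorithm}\label{sec:alg}

Let $\kappa=\max_{\|e\|_V\le1}\|e\|_{\hat Q}$ and $c_k=v^0_k+v_k$. At time $t$, each nominal trajectory with its error bounds defines an \emph{instance} of the following problem. Minimize $J=\sum_{k=0}^Nl_k^2$ over $\mathbf{v},\mathbf{z},\boldsymbol{\beta},\mathbf{l}$ subject to, for $0\le k<N$, conditions~\eqref{eq:tube} and
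\begin{subequations}\label{eq:mpc}
\begin{align}
&x_t\in X_0,\qquad X_k\subseteq\mathcal{X},\qquad KX_k+c_k\subseteq\mathcal{U},\label{eq:con}\\
&l_k\ge\ell\bigl(x^0_k+z_k,K(x^0_k+z_k)+c_k\bigr)^{\frac12}+\kappa\beta_k,\label{eq:stage}
\end{align}
\end{subequations}
together with the terminal conditions~\eqref{eq:term} and a cost constraint. Until an instance has been solved at time $t$, the cost constraint is
\begin{equation}\label{eq:dec}
J\le J_{t-1}-\ell_{t-1}+\hat\sigma^2,
\end{equation}
which is omitted at $t=0$. Here $J_{t-1}$ is the value stored at the end of time $t-1$, and $\hat\sigma$ is given by~\eqref{eq:sighat}. Once an instance has been solved at time $t$, the cost constraint is that $J$ must not exceed the latest optimal value.

\begin{algorithm}[h]
\caption{Tube MPC at time $t$, with corrected fallback}\label{alg}
\begin{algorithmic}[1]
\STATE If $t>0$, shift the stored plan: $\mathbf{c}\gets(c_1,\dots,c_{N-1},0)$.
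\STATE Attempt finitely many instances. Whenever one is feasible, solve it and store $\mathbf{c}\gets\mathbf{v}^0+\mathbf{v}^\star$ and $J_t\gets J^\star$.
\STATE If none was feasible, set $J_t\gets J_{t-1}-\ell_{t-1}+\hat\sigma^2$, with $\hat\sigma$ taken from the most recent feasible instance.
\STATE Apply $u_t=Kx_t+c_0$.
\end{algorithmic}
\end{algorithm}

Our proof allows any rule for choosing the instances in line~2. The rule in~\cite{BC25} starts from $x^0_0=x_t$ and $\mathbf{v}^0=\mathbf{c}$, and relinearizes after each success. After a failure it performs a line search back towards the last successful linearization point, whose input sequence is called $\mathbf{v}^0_{\mathrm{old}}$.

With this rule, Algorithm~\ref{alg} differs from \cite[Alg.~1]{BC25} only when the line search is exhausted. Line~19 of that algorithm then applies $\mathbf{v}^0_{\mathrm{old}}$ without its optimizer $\mathbf{v}^\star$, whereas we keep their sum. In addition, \cite{BC25} leaves $J_t$ undefined if no instance is solved at time $t$, and line~3 supplies a value. One could instead read~\cite{BC25} as solving a final instance at the old linearization point. Whenever that instance is feasible, this reading is also a case of line~2.

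\section{Terminal conditions}\label{sec:term}

On polytopes $\hat{\mathcal{X}},\hat{\mathcal{U}}$ containing the origin, and for all $\theta\in\Theta_0$, let the Jacobian of $f$ lie in $\co\{[\hat A^{(j)}\ \hat B^{(j)}]\}$. Put $\hat\Phi^{(j)}=\hat A^{(j)}+\hat B^{(j)}K$. Let $\hat\rho$ be the largest radius with
\[
\mathcal{E}(\hat\rho)\subseteq\mathcal{X}\cap\hat{\mathcal{X}},\qquad
K\mathcal{E}(\hat\rho)\subseteq\mathcal{U}\cap\hat{\mathcal{U}}.
\]
Since $f(0,0,\theta)=0$, the mean value theorem gives
\begin{equation}\label{eq:ldi}
f_K(x,0,\theta)\in\co\{\hat\Phi^{(j)}x\}\quad\text{for }x\in\mathcal{E}(\hat\rho),\ \theta\in\Theta_0.
\end{equation}
The offline design chooses $S=V^{-1}$, $K$ and $\sigma$ so that, for all $j,r$,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
S&0&S\hat\Phi^{(j)\top}&SQ^{\frac12}&SK^\top R^{\frac12}\\
\ast&\sigma^2&w^{(r)\top}&0&0\\
\ast&\ast&S&0&0\\
\ast&\ast&\ast&I&0\\
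\ast&\ast&\ast&\ast&I
\end{bmatrix}\succeq0.
\end{equation}
Let $\mu\ge0$ be the least number with $V-\hat Q\preceq\mu^2V$; this is $\hat\lambda^{1/2}$ in~\cite{BC25}. Taking the Schur complement of the last three diagonal blocks of~\eqref{eq:lmi} and evaluating it at $(Vx,\xi)$ gives, for every $x$ and every scalar $\xi$,
\begin{align}
\|\hat\Phi^{(j)}x+\xi w^{(r)}\|_V^2
&\le\|x\|_V^2-\|x\|_{\hat Q}^2+\xi^2\sigma^2\nonumber\\
&\le\mu^2\|x\|_V^2+\xi^2\sigma^2.\label{eq:schur}
\end{align}
The design requires $\mu<1$, which is automatic if $Q\succ0$, and sets $\gamma=(1-\mu)^{-1/2}$.\footnote{This is the value in the text of~\cite{BC25}. Algorithm~2 there prints another value, also at least $1$. The proof of Theorem~\ref{thm} uses only $\gamma\ge1$.}

Let $d_{\hat\Phi}=\max_{i,j}\|\hat\Phi^{(i)}-\hat\Phi^{(j)}\|_V$, and let $d_\Theta$ be the diameter of $\Theta_0$ in the $1$-norm. Let $L$ be a Lipschitz constant, in the $V$-norm, of the maps $f_i(x,Kx)$ on $\{x\in\hat{\mathcal{X}}:Kx\in\hat{\mathcal{U}}\}$. Write
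\begin{gather*}
a=\|x^0_N\|_V,\qquad\zeta=\|z_N\|_V,\qquad\epsilon=d_{\hat\Phi}\zeta+d_\Theta La,\\
m_k=\mu^k(a+\zeta)+\beta_{N+k}.
\end{gather*}
The terminal conditions use $\hat N$ further radii:
\begin{subequations}\label{eq:term}
\begin{align}
&\beta_{N+k+1}\ge(\mu^2\beta_{N+k}^2+\sigma^2)^{\frac12}+\mu^k\epsilon,\quad0\le k<\hat N,\label{eq:T1}\\
&m_k\le\hat\rho,\quad0\le k\le\hat N,\label{eq:T2}\\
&l_N\ge\bigl(m_0^2+\dots+m_{\hat N-1}^2+\gamma^2m_{\hat N}^2\bigr)^{\frac12}.\label{eq:T3}
\end{align}
\end{subequations}
For each instance, $\hat N$ is chosen so that every non-negative solution $(\zeta,\beta_N,\dots,\beta_{N+\hat N})$ of \eqref{eq:T1}--\eqref{eq:T2} satisfies
\begin{equation}\label{eq:test}
(\mu^2\beta_{N+\hat N}^2+\sigma^2)^{\frac12}+\mu^{\hat N}\epsilon+\mu^{\hat N+1}(a+\zeta)\le\hat\rho.
\end{equation}
With $\zeta_{\max}$ the largest $\zeta$ among these solutions, define
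\begin{align}
\hat\sigma&=\gamma\sigma+\gamma\mu^{\hat N}(d_{\hat\Phi}\zeta_{\max}+d_\Theta La),\label{eq:sighat}\\
\bar\sigma&=\gamma\sigma+\gamma\hat\rho(d_{\hat\Phi}+d_\Theta L).\nonumber
\end{align}
In~\cite{BC26}, $\zeta_{\max}$ is replaced by $\hat\rho$. In either version, $m_0\le\hat\rho$ shows that every feasible instance has $\sigma\le\hat\sigma\le\bar\sigma$.

\begin{lemma}\label{lem:term}
Suppose some instance is feasible. For $x\in\mathcal{E}(\hat\rho)$, $\theta\in\Theta_0$ and $w\in\mathcal{W}$, the state $x^+=f_K(x,0,\theta)+w$ lies in $\mathcal{E}(\hat\rho)$, and
\begin{equation}\label{eq:diss}
\ell(x,Kx)-\sigma^2\le\|x\|_V^2-\|x^+\|_V^2.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:ldi} and convexity, \eqref{eq:schur} with $\xi=1$ gives both~\eqref{eq:diss} and $\|x^+\|_V^2\le\mu^2\hat\rho^2+\sigma^2$. Take a solution of \eqref{eq:T1}--\eqref{eq:T2} and put $y=\mu^{\hat N}(a+\zeta)$. It remains a solution when its last radius is raised to $\hat\rho-y$. Hence~\eqref{eq:test} and the triangle inequality in $\mathbb{R}^2$ give
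\[
\hat\rho\ge\bigl(\mu^2(\hat\rho-y)^2+\sigma^2\bigr)^{\frac12}+\mu y\ge(\mu^2\hat\rho^2+\sigma^2)^{\frac12}.\qedhere
\]
\end{proof}

\section{Constraint satisfaction and performance}

The following property refers only to the true plant. It is therefore unaffected by relinearization, by parameter updates and by changes of $\hat N$. Plans are extended by $c_k=0$ for $k\ge N$.

\begin{definition}
A pair $(\mathbf{c},J)$ \emph{certifies} $x$ if, for every disturbance sequence in $\mathcal{W}$, the trajectory of~\eqref{eq:sys} with $\tilde x_0=x$ and $\tilde u_k=K\tilde x_k+c_k$ satisfies $(\tilde x_k,\tilde u_k)\in\mathcal{X}\times\mathcal{U}$ for all $k\ge0$, and
\begin{equation}\label{eq:cert}
\sum_{k=0}^{T-1}\bigl(\ell(\tilde x_k,\tilde u_k)-\sigma^2\bigr)\le J\quad\text{for all }T\ge0.
\end{equation}
In particular $J\ge0$, by the case $T=0$.
\end{definition}

\begin{lemma}\label{lem:cert}
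If a feasible point of an instance at time $t$ has objective value $J$, then $(\mathbf{v}^0+\mathbf{v},J)$ certifies $x_t$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:tube} gives $\tilde x_k\in X_k$ for $k\le N$. For $k<N$ the constraints then hold by~\eqref{eq:con}, and $\ell(\tilde x_k,\tilde u_k)\le l_k^2$ by~\eqref{eq:stage} and the triangle inequality for the seminorm $\ell^{1/2}$. Also $\|\tilde x_N\|_V\le m_0\le\min\{\hat\rho,l_N\}$. By Lemma~\ref{lem:term}, $\tilde x_k$ stays in $\mathcal{E}(\hat\rho)$ for $k\ge N$, so the constraints continue to hold. For $T\ge N$, summing~\eqref{eq:diss} gives
\[
\sum_{k=N}^{T-1}\bigl(\ell(\tilde x_k,\tilde u_k)-\sigma^2\bigr)\le\|\tilde x_N\|_V^2\le l_N^2.
\]
Thus every sum in~\eqref{eq:cert} is at most $\sum_{k=0}^Nl_k^2=J$.
\end{proof}

\begin{theorem}\label{thm}
Suppose the first instance at $t=0$ is feasible. Then, for every disturbance sequence in $\mathcal{W}$, the plant~\eqref{eq:sys} under Algorithm~\ref{alg} has $(x_t,u_t)\in\mathcal{X}\times\mathcal{U}$ for all $t\ge0$, and $\sum_{t=0}^{T-1}\ell_t\le J_0+T\bar\sigma^2$ for all $T$. In particular,
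\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\bigl(\|x_t\|_Q^2+\|u_t\|_R^2\bigr)\le\bar\sigma^2.
\]
\end{theorem}

\begin{proof}
We show by induction that the pair $(\mathbf{c},J_t)$ held at line~4 certifies $x_t$. If an instance is solved at time $t$, as at $t=0$, this is Lemma~\ref{lem:cert}. Otherwise every trajectory from $x_t$ under the shifted plan is the tail of a trajectory from $x_{t-1}$ under the previous plan. It therefore satisfies the constraints, and deleting the first term of~\eqref{eq:cert} bounds its sums by $J_{t-1}-\ell_{t-1}+\sigma^2\le J_t$.

Hence $(x_t,u_t)\in\mathcal{X}\times\mathcal{U}$ and $J_t\ge0$ for all $t$. The cost constraints and line~3 give
\begin{equation}\label{eq:lyap}
J_t\le J_{t-1}-\ell_{t-1}+\bar\sigma^2.
\end{equation}
Sum over $t=1,\dots,T$ and use $J_T\ge0$.
\end{proof}

\begin{remark}
The proof does not use optimality, so line~2 may store any feasible point. It uses $\hat\sigma$ only through $\sigma\le\hat\sigma\le\bar\sigma$. Replacing $\hat\sigma$ by $\sigma$ in~\eqref{eq:dec} and line~3 therefore gives a controller with average cost at most $\sigma^2$, although it may fall back more often. Input-to-state stability is discussed in~\cite{BC25,BC26} on the basis of~\eqref{eq:lyap}; we make no claim about it.
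\end{remark}

\section{Recursive feasibility}\label{sec:rf}

Theorem~1 of~\cite{BC25} asserts that the instance at the old linearization point is always feasible. Within one time step this is immediate, since the previous optimizer can be reused with the same data. Between time steps, the shifting argument of~\cite{BC25} gives the following weaker statement.

Take a feasible point at time $t$, with objective $J$ and allowance $\hat\sigma$, and apply its first input. Form the \emph{shifted instance} at time $t+1$ by deleting stage $0$, keeping $\theta^0$, $\hat N$ and the data of the other stages, and appending a stage at $x^0_N$ with $v^0_N=0$.

\begin{proposition}\label{prop}
Assume that
\begin{enumerate}
\item[(a)] $z_N+\mathcal{E}(\beta_N)\subseteq\mathcal{S}$;
\item[(b)] $\Phi_N+C^{(j)}_N\in\co\{\hat\Phi^{(i)}\}$ and $\|\delta^{(q)}_N\|_V\le d_\Theta La$ for all $j,q$;
\item[(c)] $\hat N$ also satisfies~\eqref{eq:test} for the shifted instance.
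\end{enumerate}
Then the shifted instance, without its cost constraint, has a feasible point with objective at most $J-\ell_t+\gamma^2\hat\sigma^2$. In particular, if $J_t=J$, it is feasible when the allowance in~\eqref{eq:dec} is replaced by $\gamma\bar\sigma$.
\end{proposition}

\begin{proof}
Keep the old variables, set $v_N=0$ and $z_{N+1}=\Phi_Nz_N$, and define $\beta_{N+\hat N+1}$ by equality in~\eqref{eq:T1} with $k=\hat N$. By~\eqref{eq:test} and~\eqref{eq:sighat},
\begin{equation}\label{eq:last}
m_{\hat N+1}\le\min\{\hat\rho,\ \mu m_{\hat N}+\hat\sigma/\gamma\}.
\end{equation}
The new initial condition holds by Lemma~\ref{lem:tube}.

By (b) and convexity, \eqref{eq:schur} holds with $M=\Phi_N+C^{(j)}_N$ in place of $\hat\Phi^{(j)}$. For $\xi=w^{(r)\top}\Psi^{(r)}Mx/\sigma^2$ its left side equals $\|Mx\|^2_{\Psi^{(r)}}+\xi^2\sigma^2$, so $\lambda_N\le\mu^2$. Since $a\le\hat\rho$, we have $\Phi_N\in\co\{\hat\Phi^{(i)}\}$, and so $\|C^{(j)}_Nz_N+\delta^{(q)}_N\|_V\le\epsilon$. Thus (a) and~\eqref{eq:T1} give~\eqref{eq:tube} for the appended stage. As $X_N\subseteq\mathcal{E}(\hat\rho)$ and $\hat Q\preceq V$, this stage also satisfies~\eqref{eq:mpc}, with cost $m_0^2$.

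By~\eqref{eq:ldi} and~\eqref{eq:schur} with $\xi=0$, the new values of $a$ and $\zeta$ are at most $\mu a$ and $\mu\zeta$. The shifted radii therefore satisfy \eqref{eq:T1}--\eqref{eq:T2}, and the new $m_k$ is at most the old $m_{k+1}$. Since $\gamma^2-1=\mu\gamma^2$, the new objective can be taken to be at most
\[
J-l_0^2+\gamma^2(m_{\hat N+1}^2-\mu m_{\hat N}^2).
\]
Here $l_0^2\ge\ell_t$. The last bracket is at most $\hat\sigma^2$, by~\eqref{eq:last} and the convexity inequality $(\mu m+b)^2\le\mu m^2+\gamma^2b^2$.
\end{proof}

\section{Numerical counterexamples}

The following scalar examples apply to both \cite{BC25} and~\cite{BC26}. In each, $N=1$, $V=1$, $\Theta_t=\Theta_0$ and initially $v^0_0=0$. As in those papers, $\sigma$ is minimal subject to~\eqref{eq:lmi}. The value $\hat N$ is the least admissible positive integer. Any of $\mathcal{X},\mathcal{U},\hat{\mathcal{X}},\hat{\mathcal{U}},\mathcal{S},\mathcal{V}$ not specified is $[-10,10]$.

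\begin{example}[The printed fallback is unsafe]\label{ex:unsafe}
Let $f_0=x+u$, $f_1=0$, $\Theta_0=[0,1]$, $L=1$, $\mathcal{W}=\{0\}$, $\mathcal{U}=[-1,1]$, $Q=R=\frac12$ and $K=-1$. Then $\sigma=\mu=d_{\hat\Phi}=0$ and $\gamma=\hat\rho=\hat N=1$. At $x_0=\frac32$, a feasible point with $c=v^0_0+v_0$ has
\[
J\ge\ell(\tfrac32,c-\tfrac32)+(|v^0_0|+|v_0|)^2+|v^0_0|^2.
\]
The function $\ell(\frac32,c-\frac32)+c^2$ is least at $c=\frac12$, and the first instance attains this minimum. Every instance with $v^0_0\ne0$ costs strictly more. So if a second iteration is run, it and all its line search trials, which have $0<v^0_0\le\frac12$, violate the cost constraint. The printed algorithm returns to $v^0_0=0$ and applies $u_0=-\frac32\notin\mathcal{U}$. Algorithm~\ref{alg} applies $u_0=-1$.
\end{example}

\begin{example}[Every instance can be infeasible]\label{ex:none}
Let $f=0.64x$ with no parameter uncertainty, $\mathcal{W}=[-0.6,0.6]$, $Q=0.36$, $R=1$, $K=0$ and $\mathcal{S}=[-0.01,0.01]$. Then $\sigma=1$, $\mu=0.8$, $\hat N=1$ and $\hat\sigma^2=\gamma^2=5$. From $x_0=0$ we get $J_0=1+5(1.64)=9.2$, so~\eqref{eq:dec} requires $J\le14.2$ at $t=1$.

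Let $w_0=0.6$. For any nominal trajectory, \eqref{eq:range} forces $\beta_0\le0.01$, and hence $a+\zeta\ge0.64(0.59)>0.375$. Also $\beta_1\ge1$ and $\beta_2>1.28$. Therefore
\[
J>1.375^2+5(0.3+1.28)^2>14.3.
\]
No instance is feasible at $t=1$, so a step such as line~3 is needed.
\end{example}

\begin{example}[The allowance is too small even under (a)--(c)]\label{ex:const}
Let $\mu=0.999$, $d=\mu/100$, $f=\theta x$ and $\Theta_0=[\mu-d,\mu]$, with $\theta^0=\mu$ and true parameter $\mu-d$. Take $\mathcal{W}=\{0\}$, $Q=1-\mu^2$, $R=1$, $K=0$, $\mathcal{X}=[-5,5]$ and $\mathcal{S}=[-1,1]$. Use the exact bounds $C^{(j)}_k\in\{0,-d\}$, $D^{(j)}_k=0$ and $\delta^{(q)}_k\in\{0,-dx^0_k\}$. Then $\sigma=0$, $L=1$, $d_{\hat\Phi}=d_\Theta=d$, $\gamma^2=1000$ and $\bar\sigma^2<10$.

Put $g_k=\mu^k(1+k/100)$, so that $g_{k+1}=\mu g_k+d\mu^k$. This sequence increases to its maximum $g_{899}=g_{900}\in(4,5)$. For $a\le1$ and $\hat N\le899$, the largest admissible $a+\zeta$ is $\hat\rho/g_{\hat N}$, and~\eqref{eq:test} reduces to $g_{\hat N+1}\le g_{\hat N}$. Hence $\hat N=899$.

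At $x_0=1$, the point with $z_0=v_0=\beta_0=0$ and minimal radii is feasible, with $m_k=g_{k+1}$ and $l_0^2=Q\le\ell_0$. Conditions (a)--(c) hold for it. In the shifted instance $x^0_0=\mu$, while the plant state is $\mu-d$. Thus $|z_0|+\beta_0\ge d$ and $\beta_1\ge\mu\beta_0+d\mu$. This gives $m_0\ge g_2$, and then $m_k\ge g_{k+2}$ by~\eqref{eq:T1}. Since $g_{901}=(1-10^{-6})g_{900}$, every candidate has
\[
J-(J_0-\ell_0)\ge\gamma^2(g_{901}^2-\mu g_{900}^2)-g_1^2>14.
\]
The shifted instance is therefore infeasible, even with $\bar\sigma$ in place of $\hat\sigma$.
\end{example}

\section{Conclusion}

With the fallback step corrected, the constraint and average cost guarantees of~\cite{BC25} follow from initial feasibility by tube containment, invariance of one ellipsoid and a telescoping sum. The only property of the terminal cost that is used is $l_N\ge\|\tilde x_N\|_V$. Recursive feasibility of the subproblem can fail, and these guarantees do not depend on it.

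\end{document}
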